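# Community Kernels of Prescribed Size in Undirected Networks: A Sharp Threshold at Clique Number Seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community kernel is a set of vertices in which every member has at least as many neighbors as any non-member has. Wang, Lou, Tang, and Hopcroft proposed heuristics that search for kernels of a requested size $k$. We study how closely such a request can be met in a simple undirected graph.

If no clique has more than $k$ vertices, then $O(k^2)$ single-vertex moves turn any $k$-set into an exact kernel of size in $(k/2,k]$, with no loss of edge density. The factor two is optimal, and any smaller constant is NP-hard to achieve, even when the clique number is bounded.

We also prove a sharp dichotomy. If the clique number is at most $\omega\le 6$, then any $\omega$ consecutive sizes between $1$ and $n$ include the size of a kernel, and one can be found in polynomial time. With clique number seven, an interval of $n/16$ sizes can contain no kernel. It is NP-hard to distinguish this case from the case in which every size in the interval occurs.

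## I. INTRODUCTION

An elite group is expected to be consistent with its own judgment: if its members rank everyone by the number of ties to the group, they should themselves come out on top. Wang, Lou, Tang, and Hopcroft [1] called such a group a *community kernel* and used the notion to model influential users of social networks. Their algorithms GREEDY and WEBA take the kernel size as an input. This raises two questions: "does a kernel of roughly that size exist?" and "can it be found efficiently?"

Existing methods leave both questions open. Theorem 1 of [1] relates kernels to the maxima of a fractional optimization problem, but it does not yield a kernel of the requested size. For example, a perfect matching has no kernel of odd size, and the only kernel of a complete graph is the whole vertex set. The algorithm of He et al. [2] for an equivalent notion is also heuristic.

The strongest guarantee we can derive from earlier work comes from Favaron's theorem on domination [3]. It gives the size up to an additive error equal to the degeneracy, or up to a factor equal to the clique number (see Section II).

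In both examples above, the obstacle is a clique that must be taken whole. One might therefore expect the gaps between kernel sizes never to exceed the clique number. We prove that this holds up to clique number six, and that at seven the gaps can be linear in the size of the network.

**Contributions.** All results concern simple undirected graphs.

- If $k$ is at least the clique number, the algorithm RATIO converts any $k$-set into an exact kernel of size in $(k/2,k]$ and at least the same edge density (Theorem 1). It can thus be used to finish any heuristic that outputs a $k$-set.
- If the clique number is at most $\omega\le6$, the algorithm EXCHANGE finds a kernel within any $\omega$ consecutive sizes (Theorem 2).
- For each $\omega\ge7$, graphs of clique number at most $\omega$ can have no kernel between two large sizes whose ratio approaches $2-7/(\omega+1)$. Detecting such a gap is NP-hard (Theorem 4). Hence both the constant two and the threshold six are optimal.

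We also treat several groups at once, with a size error depending on their number and on the degeneracy (Theorem 3).

## II. PROBLEM DEFINITION

Let $G=(V,E)$ have $n$ vertices and clique number $\omega(G)$. For $S\subseteq V$, let $d_S(v)$ be the number of neighbors of $v$ in $S$, and let $\bar d_S(v)$ be the number of its non-neighbors in $S\setminus\{v\}$. Let $e(S)$ and $\bar e(S)$ count the adjacent and non-adjacent pairs in $S$. The *density* of $S$ is $e(S)/\binom{|S|}{2}$. The *degeneracy* $\kappa$ of $G$ is the largest minimum degree of a subgraph.

**Definition 1 (Community Kernel).** A nonempty set $K\subseteq V$ is a *kernel* if there is an integer $t$, called a *threshold*, such that
$$d_K(u)\ge t\quad\text{for all }u\in K,\qquad d_K(v)\le t\quad\text{for all }v\notin K.$$

This is condition (1) of [1, Definition 1] for undirected graphs. We do not impose the further conditions that [1] places on auxiliary communities. Vertices in $K$ are *members*, and the others are *outsiders*.

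**Problem (Kernel of Prescribed Size).** Given $G$ and $k$, find a kernel whose size is as close to $k$ as possible.

**Observation.** Favaron [3] proved that, for every $c\ge1$, every graph has a set $S$ whose members have at most $c-1$ neighbors in $S$ and whose outsiders have at least $c$. Apply this to the complement of $G$, with $c\le n$. The result is a kernel of $G$ with $|S|\ge c$ and threshold $|S|-c$. Therefore $|S|\le c+\kappa$.

Turán's theorem [4] gives $e(S)\le(1-1/\omega)|S|^2/2$ when $\omega(G)\le\omega$, so also $|S|\le\omega c$. These two bounds are our baseline. Already for bipartite graphs, they allow an error linear in $n$.

## III. ALGORITHMS

### A. Basic Principles

A natural strategy is to exchange a weakest member for a strongest outsider while this increases $e(S)$. As observed in [2], the process can stall before reaching a kernel, with all weakest members adjacent to all strongest outsiders. The size must then change, and the difficulty is to keep it under control.

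RATIO does so by minimizing a quotient whose local minima cannot be too large. EXCHANGE uses the fact that a stalled exchange exposes a clique.

### B. Ratio Algorithm

For $|S|>k/2$, define
$$\rho(S)=\frac{\bar e(S)}{|S|-k/2}.$$

> **Algorithm 1: RATIO**
>
> **Input:** $G$ and a set $T$ of $k$ vertices. Set $S\leftarrow T$ and repeat:
>
> 1. If some $u\in S$ has $\bar d_S(u)>\rho(S)$, delete $u$.
> 2. Otherwise, if $|S|=k+1$, return $S$ as a clique.
> 3. Otherwise, if some $v\notin S$ has $\bar d_S(v)\le\rho(S)$, insert $v$.
> 4. Otherwise, return $S$ as a kernel.

**Theorem 1.** *Let $2\le k\le n$, and let $T$ be any set of $k$ vertices. After fewer than $(k+2)^2$ moves, RATIO returns either a clique on $k+1$ vertices or a kernel $S$ with*
$$\frac k2<|S|\le k\qquad\text{and}\qquad k-|S|<1+\frac{2e(S)}{|S|}.$$
*In the second case, the density of $S$ is at least that of $T$.*

*Proof:* Write $s=|S|$. If $0<s-k/2\le1$, then $\rho(S)\ge\bar e(S)\ge\bar d_S(u)$ for every member $u$, so no deletion occurs. Thus $k/2<s\le k+1$ throughout. Deletions decrease $\rho$, and insertions do not increase it.

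Suppose that no deletion is possible. Summing $\bar d_S(u)\le\rho(S)$ over the members gives
$$2\bar e(S)\le\frac{s\,\bar e(S)}{s-k/2}.$$
Hence $\bar e(S)=0$ or $s\le k$. In particular, Step 2 returns a clique.

At Step 4, every member $u$ and outsider $v$ satisfy $\bar d_S(u)\le\rho(S)<\bar d_S(v)$. By integrality,
$$d_S(u)=s-1-\bar d_S(u)\ge s-\bar d_S(v)=d_S(v),$$
so $S$ is a kernel.

The bound on $k-s$ is trivial if $s=k$. If $s<k$, an outsider exists, so $\rho(S)<s$. This says $\binom s2-e(S)<s(s-k/2)$, which rearranges to the bound.

Since $\rho(S)\le\rho(T)$, we have $\bar e(S)\le\bar e(T)(2s-k)/k$. Moreover,
$$s(s-1)-(2s-k)(k-1)=(k-s)(k-s-1)\ge0.$$
Thus $\bar e(S)/\binom s2\le\bar e(T)/\binom k2$, which is the density claim.

Finally, $\rho(T)\le k-1$, so $\lfloor\rho\rfloor$ takes at most $k$ values. While $\lfloor\rho\rfloor=c$, the quantity $\bar e(S)-c(s-k/2)$ lies in $[0,k/2+1)$. Each deletion lowers it by at least one, and no insertion raises it. There are therefore at most $k(k/2+2)$ deletions in all. The number of insertions exceeds the number of deletions by at most one. ∎

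The clique alternative is necessary, since the complete graph on $k+1$ vertices has no kernel of size at most $k$. For a fixed clique number, the factor two can be improved slightly.

**Proposition 1.** *If $\omega(G)\le\omega<p<n$ for integers $\omega$ and $p$, then $G$ has a kernel of size $s$ with $p<s\le(2-1/\omega)p+1$.*

*Proof:* See the Appendix. ∎

### C. Exchange Algorithm

Let $\omega\le6$. Write a window of $\omega$ consecutive sizes as $\{k-\lambda,\dots,k+\mu\}$, where
$$\lambda=\lfloor\omega/2\rfloor\le3,\qquad\mu=\lceil\omega/2\rceil-1\le2.$$
Let $a(T)=\min_{u\in T}d_T(u)$.

> **Algorithm 2: EXCHANGE**
>
> **Input:** $G$ with $\omega(G)\le\omega$, and the window. Start from any $k$-set $T$ and repeat:
>
> 1. If $T$ is a kernel, return it. Otherwise, let $A$ be the set of members minimizing $d_T$, and $B$ the set of outsiders maximizing $d_T$.
> 2. If exchanging some $u\in A$ for some $v\in B$ increases $e(T)$, do so and start a new round.
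> 3. Choose inclusion-maximal cliques $A'$ of $G[A]$ and $B'$ of $G[B]$.
> 4. If $|A'|\le\lambda$, set $S=T\setminus A'$ and $d=a(T)-|A'|+1$. While $|S|<k$ and some outsider $v$ has $d_S(v)>d$, insert $v$.
> 5. If $|A'|>\lambda$, set $S=T\cup B'$ and $d=a(T)+|B'|$. While $|S|>k$ and some member $u$ has $d_S(u)<d$, delete $u$.
> 6. If $|S|\ne k$, return $S$. Otherwise, set $T\leftarrow S$.

**Theorem 2.** *Suppose $\omega(G)\le\omega\le6$. Any $\omega$ consecutive integers in $\{1,\dots,n\}$ include the size of a kernel, and EXCHANGE finds such a kernel in polynomial time.*

*Proof:* We show that each round either returns a kernel in the window or increases the pair $(e(T),-a(T))$ lexicographically. This gives $O(k^3)$ rounds.

Put $t=a(T)$, and suppose that Step 3 is reached. Exchanging $u\in A$ for $v\in B$ changes $e(T)$ by $d_T(v)-t-\mathbf 1[uv\in E]$, and $d_T(v)>t$. Since no exchange helps, $d_T(v)=t+1$ for all $v\in B$, and $A$ is completely joined to $B$.

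Consequently, $|A'|+|B'|\le\omega=\lambda+\mu+1$. Either $|A'|\le\lambda$, or $|A'|>\lambda$ and $|B'|\le\mu$.

*Case 1: $i=|A'|\le\lambda$.* Let $S_0=T\setminus A'$. By maximality, a vertex of $A\setminus A'$ has at most $i-1$ neighbors in $A'$. Every vertex of $T\setminus A$ has at least $t+1$ neighbors in $T$. Thus every member of $S_0$ has at least $d=t-i+1$ neighbors in $S_0$, and the insertions preserve this property.

If they stop before size $k$, then $S$ is a kernel with threshold $d$ and size in the window. Otherwise, since $e(T)=e(S_0)+id+\binom i2$,
$$e(S)\ge e(S_0)+i(d+1)=e(T)+i-\binom i2.$$
For $i\le2$, this gives $e(S)>e(T)$. For $i=3$, it gives $e(S)\ge e(T)$. If equality holds, the last inserted vertex has exactly $d+1=t-1$ neighbors in $S$, so $a(S)<a(T)$.

*Case 2: $|A'|>\lambda$ and $i=|B'|\le\mu$.* Let $S_0=T\cup B'$. A vertex of $B\setminus B'$ has at most $i-1$ neighbors in $B'$. Every other outsider has at most $t$ neighbors in $T$. Thus every outsider of $S_0$ has at most $d=t+i$ neighbors in $S_0$, and the deletions preserve this property.

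If they stop before size $k$, then $S$ is a kernel in the window. Otherwise, since $e(S_0)=e(T)+id-\binom i2$ and $i\le2$,
$$e(S)\ge e(S_0)-i(d-1)=e(T)+i-\binom i2>e(T).\qquad∎$$

The window cannot be shortened. In a disjoint union of $\omega$-cliques, every kernel size is a multiple of $\omega$.

### D. Several Groups

Two disjoint kernels need not exist, since every kernel of a star contains its center. However, the optimization problem of [1, Section III-C] suggests a joint condition: each group has a threshold, and each vertex joins a group whose threshold it exceeds the most. This condition can be met exactly.

**Theorem 3.** *Let $G$ have degeneracy $\kappa$, let $D=(\ell+1)\kappa+1$, and let $k_1,\dots,k_\ell$ be positive integers with $\sum_i(k_i+D)<n$. In polynomial time one can find a partition $K_0,K_1,\dots,K_\ell$ of $V$ and integers $t_1,\dots,t_\ell$ such that:*

1. *$k_i\le|K_i|\le k_i+D$ for $1\le i\le\ell$;*
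2. *with $s_0(v)=0$ and $s_i(v)=d_{K_i}(v)-t_i$ for $i\ge1$, every $v\in K_i$ satisfies $s_i(v)\ge s_j(v)$, for all $0\le i,j\le\ell$.*

*In particular, $K_i$ is a kernel of $G[K_0\cup K_i]$ for each $i\ge1$.*

*Proof:* See the Appendix. ∎

## IV. LOWER BOUNDS

### A. Statement of Results

The problem CLIQUE asks whether a graph $\Gamma$ has a clique on $c$ vertices. It is NP-complete [5].

**Theorem 4.** *Fix $\omega\ge7$ and $\varepsilon>0$. From an instance $(\Gamma,c)$ of CLIQUE one can construct, in polynomial time, an $n$-vertex graph $G$ with $\omega(G)\le\omega$ and integers $0<p<q\le n$ satisfying*
$$\frac qp\ge2-\frac7{\omega+1}-\varepsilon,\qquad q-p\ge\frac n{16},$$
*such that:*

1. *if $\Gamma$ has a $c$-clique, then any $\omega-6$ consecutive integers in $[p,q]$ include the size of a kernel of $G$;*
2. *if $\Gamma$ has no $c$-clique, then no kernel of $G$ has size in $[p,q]$.*

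Negative instances of growing size give arbitrarily large graphs with such gaps, with no complexity assumption.

Let $R(\omega)$ be the infimum of the numbers $R$ with the following property: for all sufficiently large $p$, every graph with more than $p$ vertices and clique number at most $\omega$ has a kernel of size in $(p,Rp]$.

**Corollary 1.** *We have $R(\omega)=1$ for $\omega\le6$, and*
$$2-\frac7{\omega+1}\le R(\omega)\le2-\frac1\omega\qquad\text{for }\omega\ge7.$$

*Proof:* Combine Theorem 2, Theorem 4, and Proposition 1. ∎

**Corollary 2.** *Consider finding a largest kernel with at most $k$ vertices, on inputs with $\max\{2,\omega(G)\}\le k\le n$. This problem has a polynomial-time $2$-approximation. For every $\varepsilon\in(0,1)$, approximating it within $2-\varepsilon$ is NP-hard, even when the clique number is bounded by a constant depending on $\varepsilon$.*

*Proof:* The algorithm is RATIO. For hardness, use Theorem 4 with $k=q$. The optimum exceeds $q-\omega$ in the first case and is less than $p$ in the second. Taking first $\omega$ and then the constant $C$ of Section IV-C large makes $(q-\omega)/p>2-\varepsilon$. ∎

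The construction uses two complete $r$-partite graphs, where $r=\omega-3$. A kernel of intermediate size is forced to contain one of them entirely, and the same number $\xi$ of vertices from each class of the other. A family of three-vertex paths then ensures that, for every $\xi$, the kernel must solve the same instance of CLIQUE.

Increasing $\xi$ by one brings in $r$ vertices and expels one path. The size thus grows by $r-3=\omega-6$, which explains the threshold at seven.

### B. Encoding a Clique

We may assume $c\le|V(\Gamma)|$. By adding universal vertices, we may also assume $c\ge4$ and $c\equiv1\pmod3$. Put
$$j=c+\binom c2,\qquad\text{so that } j\equiv1\pmod3.$$
Let $J$ be the bipartite incidence graph of $\Gamma$, with vertex set $V(\Gamma)\cup E(\Gamma)$. Let $H$ be the disjoint union of $J$ and $j$ triangles. Define $b(v)=c-1$ on $V(\Gamma)$, $b(v)=2$ on $E(\Gamma)$, and $b(v)=0$ on the triangles.

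For an integer $\theta$, call $Q\subseteq V(H)$ *$\theta$-stable* if $d_Q(v)-b(v)\ge\theta$ for $v\in Q$ and $d_Q(v)-b(v)\le\theta$ for $v\notin Q$.

**Lemma 1.** *If $\Gamma$ has a $c$-clique, then $H$ has a $0$-stable set of size $j$. Conversely, $\Gamma$ has a $c$-clique whenever $H$ has a $\theta$-stable set $Q$ of size $m$ with*
$$\theta=m-j\le1\qquad\text{or}\qquad\theta=m-j+1\ge1.\tag{1}$$

*Proof:* The vertices and edges of a $c$-clique form a $0$-stable set of size $j$.

For the converse, note that $Q$ cannot split a triangle, since an outsider in that triangle would have more neighbors in $Q$ than a member.

If $\theta<0$, then $Q$ contains all the triangles, so $m\ge3j$. But (1) gives $m<j$.

If $\theta\ge1$, then $Q$ contains no element of $E(\Gamma)$, and hence no element of $V(\Gamma)$. Since $m\ge j$, it is a nonempty union of triangles, so $\theta\le2$. Now (1) gives $m\in\{j,j+1\}$, and neither number is divisible by three.

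Therefore $\theta=0$ and $m=j$. As $3\nmid j$, the set $Q\cap V(J)$ is nonempty. Each edge in it has both endpoints in it, and each vertex in it meets at least $c-1$ of its edges. It thus describes a subgraph of $\Gamma$ with at least $c$ vertices and at least $\binom c2$ edges. The total is at most $j$, so this subgraph is a $c$-clique. ∎

### C. Construction

Set
$$r=\omega-3,\quad h=|V(H)|,\quad g=rh,\quad L=Cg,\quad N=rL,\quad P=L+g,$$
where $C\ge2$ is a sufficiently large integer depending only on $\omega$ and $\varepsilon$. Note that $r\ge4$ and $h\ge3j$. For $\sigma\in\{0,1\}$, write
$$\alpha_i^\sigma=P+\sigma+(r-1)i.$$

The graph $G$ has the following disjoint parts, and only the edges listed.

- $X^0$ and $X^1$ are complete $r$-partite graphs with $L$ vertices in each class.
- $U$ is an independent set of $P$ vertices, completely joined to $X^0\cup X^1$. One further vertex $u^*$ is completely joined to $U\cup X^1$.
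- For each $\sigma$, the part $W^\sigma$ consists of $P+j$ disjoint three-vertex paths. The center $y_i^\sigma$ of the $i$th path is joined to $\min\{N,\alpha_i^\sigma-1\}$ vertices of $X^{1-\sigma}$. Each of its two ends is joined to $\min\{N,\alpha_i^\sigma+j\}$ vertices of $X^{1-\sigma}$. These neighbors are chosen arbitrarily.
- For each $\sigma$, the part $H^\sigma$ is a copy of $H$, completely joined to $X^\sigma$. Each $v\in H^\sigma$ is also joined to $y_1^\sigma,\dots,y_{n_v}^\sigma$, where
$$n_v=P+\sigma+j-1-b(v).$$

Since $L\le n_v\le P+j$, the last item is well defined, and $y_i^\sigma$ is completely joined to $H^\sigma$ for $i\le L$.

**Clique number.** A clique avoiding $X^0\cup X^1$ has at most four vertices. The neighbors of $X^\sigma$ outside $X^\sigma$ lie in $U\cup\{u^*\}$, $H^\sigma$, and $W^{1-\sigma}$. These three sets have no edges between them, and each has clique number at most three. Hence $\omega(G)\le r+3=\omega$.

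**Sizes.** Let $Z=U\cup\{u^*\}\cup H^0\cup H^1$. Then
$$|Z|\le L+2g,\qquad|W^\sigma|\le3L+6g,\qquad n\le(2r+7)L+14g.$$
Define
$$p=(r+4)L+14g,\qquad q=(2r+1)L-rg.$$
Then $q<2N+P\le n$. Since $\frac{2r+1}{r+4}=2-\frac7{\omega+1}$ and $\frac{r-3}{2r+7}\ge\frac1{15}$, the inequalities in Theorem 4 hold for large $C$.

### D. Structure of Intermediate Kernels

**Lemma 2.** *Let $K$ be a kernel of $G$ with threshold $t$ and $p\le|K|\le q$. There are $\sigma\in\{0,1\}$ and $1\le\xi\le L-g$ such that $K$ contains $X^{1-\sigma}$ and exactly $\xi$ vertices of each class of $X^\sigma$, and*
$$t=\alpha_\xi^\sigma+|K\cap H^\sigma|.\tag{2}$$

*Proof:* Let $x_\sigma=|K\cap X^\sigma|$. A vertex of $W^{1-\sigma}$ has at most $x_\sigma+h+2<x_\sigma+g$ neighbors in $K$. Thus
$$t\ge x_\sigma+g\quad\Longrightarrow\quad K\cap W^{1-\sigma}=\emptyset.\tag{3}$$

*Step 1: $t\ge L$.* At most $7L+14g$ vertices lie outside $X^0\cup X^1$, so $x_0+x_1\ge L$. If $U$ contains an outsider, then $t\ge x_0+x_1\ge L$. Otherwise, $X^0\cup X^1$ contains an outsider because $q<2N+P$, and then $t\ge P$.

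*Step 2: $x_0,x_1>g$.* If $x_\sigma\le g$, then (3) applies because $L\ge2g$. This gives the contradiction
$$|K|\le g+N+|W^\sigma|+|Z|\le(r+4)L+9g<p.$$

*Step 3: $U\subseteq K$.* Otherwise $t\ge x_0+x_1$, so by Step 2 and (3), $K$ avoids $W^0\cup W^1$. A member in $X^\sigma$ then has at most $x_\sigma+|Z|$ neighbors in $K$, which forces $x_{1-\sigma}\le|Z|$. This holds for both $\sigma$, so $|K|\le3|Z|<p$, a contradiction.

*Step 4: a partly included side is balanced.* Suppose $X^\sigma\not\subseteq K$. An outsider in $X^\sigma$ has at least $x_\sigma-L+P$ neighbors in $K$, so
$$t\ge x_\sigma+g.\tag{4}$$
By (3), $K$ avoids $W^{1-\sigma}$. Hence all vertices of $X^\sigma$ have the same number $F$ of neighbors in $K\setminus X^\sigma$.

Let $\xi_{\max}$ and $\xi_{\min}$ be the largest and smallest numbers of members in a class of $X^\sigma$. Comparing a member of a fullest class with an outsider of an emptiest class gives
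$$x_\sigma-\xi_{\max}+F\ge t\ge x_\sigma-\xi_{\min}+F.$$
All classes therefore have the same number $\xi$ of members, and $t=(r-1)\xi+F$. By Step 2, $\xi>h$.

If $\sigma=0$, this is (2). If $\sigma=1$, it is (2) provided that $u^*\in K$. Were $u^*$ an outsider, we would have
$$t\le(r-1)\xi+P+h<r\xi+P=d_K(u^*),$$
which is impossible.

*Step 5: exactly one side is partly included.* At least one is, since $U\subseteq K$ and $q<2N+P$. Suppose that both are. Then $K$ avoids $W^0\cup W^1$. A vertex of $H^\sigma$ has at most $x_\sigma+h$ neighbors in $K$, so by (4), $K$ also avoids $H^0\cup H^1$. Applying (2) to the two sides gives $t\equiv P$ and $t\equiv P+1\pmod{r-1}$, a contradiction.

Finally, $N+P+r\xi\le|K|\le q$ gives $\xi\le L-g$. ∎

### E. Proof of Theorem 4

**A kernel yields a clique.** Let $K$ be a kernel of size in $[p,q]$ with threshold $t$. Take $\sigma$ and $\xi$ from Lemma 2, and drop the superscript $\sigma$ from $\alpha_i$ and $y_i$. Put $Q=K\cap H^\sigma$ and $m=|Q|$, so that $t=\alpha_\xi+m$. Since $\xi\le L-g$,
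$$\alpha_\xi\le N+1-(r-2)g\le N-g.\tag{5}$$
In particular, $t<N$ and $\alpha_\xi+j<N$.

All of $X^{1-\sigma}$ lies in $K$. For $i\le L$ we therefore have
$$d_K(y_i)=\min\{N,\alpha_i-1\}+m+\eta_i,\tag{6}$$
where $\eta_i\in\{0,1,2\}$ counts the ends of the $i$th path that lie in $K$. This determines every center except $y_\xi$:

- If $i<\xi$, then $d_K(y_i)\le t-(r-2)<t$, so $y_i\notin K$.
- If $\xi<i\le L$, then $d_K(y_i)\ge\min\{N,t+r-2\}>t$, so $y_i\in K$.
- If $i>L$, then $\alpha_i-1\ge N$, so $d_K(y_i)\ge N>t$ and $y_i\in K$.

Let $z=\mathbf 1[y_\xi\in K]$. By (6), $d_K(y_\xi)=t-1+\eta_\xi$. Each end of this path has $\alpha_\xi+j+z=t+j-m+z$ neighbors in $K$. If $m\le j-1$, both ends are members, which forces $z=1$. If $m\ge j+2$, both ends are outsiders, which forces $z=0$. Thus
$$z=1\ \Rightarrow\ m\le j+1,\qquad z=0\ \Rightarrow\ m\ge j.\tag{7}$$

For $v\in H^\sigma$, we count neighbors in $X^\sigma$, among the centers, and in $H^\sigma$:
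$$d_K(v)=r\xi+(n_v-\xi+z)+d_Q(v)=t-\theta+d_Q(v)-b(v),\tag{8}$$
where $\theta=m-j+1-z$. Since $K$ has threshold $t$, the set $Q$ is $\theta$-stable. By (7), condition (1) holds. Lemma 1 now gives a $c$-clique in $\Gamma$, which proves part 2.

**A clique yields kernels.** Suppose that $\Gamma$ has a $c$-clique. By Lemma 1, there is a $0$-stable set $Q\subseteq H^0$ of size $j$. For $1\le\xi\le L-g$, let $K_\xi$ consist of

- all of $X^1\cup U\cup\{u^*\}\cup H^1$;
- the set $Q$, and $\xi$ vertices from each class of $X^0$;
- the paths of $W^0$ with index $i\ge\xi$.

We check that $t=\alpha_\xi^0+j$ is a threshold for $K_\xi$. By (5), $t<N$.

Every vertex of $X^1\cup U\cup\{u^*\}\cup H^1$ has at least $N$ neighbors in $K_\xi$. Every vertex of $X^0$ has exactly $t$. Every vertex of $W^1$ has fewer than $r\xi+g\le t$.

In $W^0$, the ends of the $i$th path have more than $t$ neighbors in $K_\xi$ if $i\ge\xi$, and fewer than $t$ if $i<\xi$. The same holds for the centers, by (6) and the estimates following it, with $m=j$ and $\eta_\xi=2$. Finally, (8) holds on $H^0$ with $z=1$ and $\theta=0$, and $Q$ is $0$-stable.

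Hence $K_\xi$ is a kernel. Its size is
$$N+P+1+h+j+r\xi+3(P+j-\xi+1)=(r+4)L+(r-3)\xi+4g+4j+h+4.$$
This is at most $p$ for $\xi=1$ and at least $q$ for $\xi=L-g$. It increases in steps of $r-3=\omega-6$, which proves part 1. ∎

## V. RELATED WORK

Mishra et al. [6] studied clusters defined by a lower bound on the ties of members and an upper bound on the ties of outsiders. He et al. [2] used a version with self-loops that coincides with Definition 1, and gave a heuristic for finding such sets of a given size. The exchange step and the complete bipartite obstruction in Section III come from their work. Wang et al. [1] introduced kernels as a model of influential users, together with the optimization problem that motivates Theorem 3.

Favaron's theorem [3] is the closest existence result we know. Her argument optimizes a linear combination of the numbers of vertices and edges of a set. RATIO follows the same principle with a quotient, which is what removes the dependence on the clique number. The potential in Theorem 3 is a variant of the same idea. Encoding CLIQUE by an incidence graph, as in Lemma 1, is a standard technique.

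Arora et al. [7] and Balcan et al. [8] gave algorithms for communities whose members and outsiders are separated by a margin proportional to the community size. Rubinstein [9] proved conditional quasi-polynomial lower bounds for that setting. Such communities need not exist, and those results do not address which sizes occur when no margin is required.

Kernels of size $k$ are also the fixed points, under favorable tie-breaking, of the $k$-cap process, which Reid and Vempala [10] analyzed on geometric random graphs. Qiu et al. [11] proved inapproximability for smallest nontrivial fixed points of threshold systems. There, the input fixes a threshold for each vertex. A kernel may use any common threshold, so the construction in Theorem 4 must exclude all thresholds at once.

## VI. CONCLUSION

In an undirected network, a kernel size that is at least the clique number can be met within a factor of two by a short local search, and this factor is optimal. Clique number at most six permits a constant additive error. Clique number seven already allows linear gaps, and recognizing them is NP-hard.

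Two questions remain. The first is the exact value of $R(\omega)$ for $\omega\ge7$, which Corollary 1 determines only as $2-\Theta(1/\omega)$. The second is the right relaxation for directed networks. The existence theorems do not extend to them as stated, because a directed cycle has no kernel in the sense of [1] other than its whole vertex set.

## APPENDIX

*Proof of Proposition 1:* Let $e_0$ be the minimum of $\bar e$ over all $p$-sets. By Turán's theorem, $e_0\ge p(p-\omega)/(2\omega)>0$. Among sets with more than $p$ vertices, let $S$ be a largest set minimizing
$$\frac{\bar e(S)-e_0}{|S|-p}.$$
Write $\rho$ for the minimum and $s=|S|$. Adding any vertex to an optimal $p$-set shows that $\rho\le p$.

By the choice of $S$, every outsider $v$ has $\bar d_S(v)>\rho$. Every member $u$ has $\bar d_S(u)\le\rho$. This follows from minimality if $s\ge p+2$, and from the definition of $e_0$ if $s=p+1$. As in Theorem 1, $S$ is a kernel.

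Summing over the members gives
$$2e_0+2\rho(s-p)=2\bar e(S)\le s\rho,$$
that is, $\rho(2p-s)\ge2e_0>0$. Since $0\le\rho\le p$, we obtain $2p-s\ge2e_0/p\ge p/\omega-1$. ∎

*Proof of Theorem 3:* For $1\le i\le\ell$, put $\pi_i(s)=(s-k_i-1)/(\ell+1)$, and define
$$\Phi=\sum_{i=1}^{\ell}\Big(e(K_i)-\sum_{s=1}^{|K_i|}\pi_i(s)\Big).$$
Start with $K_0=V$, and move single vertices between parts while this increases $\Phi$. The number $(\ell+1)\Phi$ is a polynomially bounded integer, so the process stops in polynomial time.

At termination, set $f_i(v)=d_{K_i}(v)$ and $[a_i,b_i]=[\pi_i(|K_i|),\pi_i(|K_i|+1)]$ for $i\ge1$. Set $f_0(v)=a_0=b_0=0$. Local optimality says that
$$f_j(v)-f_i(v)\le b_j-a_i\qquad\text{for }v\in K_i,\ j\ne i.\tag{9}$$

If $i\ge1$ and $K_i\ne\emptyset$, choose $v\in K_i$ with $d_{K_i}(v)\le\kappa$ and take $j=0$ in (9). This gives $a_i\le\kappa$, so $|K_i|\le k_i+D$. Consequently $K_0\ne\emptyset$. Taking $v\in K_0$ in (9) gives $b_j\ge0$, so $|K_j|\ge k_j$.

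The intervals $[a_i,b_i]$ have total length $\ell/(\ell+1)<1$. Hence there is $\beta\in(0,1)$ such that $\beta+\mathbb Z$ misses all of them. Define integers $t_i$ by
$$[a_i,b_i]\subset(\beta+t_i-1,\ \beta+t_i),$$
so that $t_0=0$. Then $b_j-a_i<t_j-t_i+1$. The left side of (9) is an integer, so it is at most $t_j-t_i$. This is the required inequality $s_i(v)\ge s_j(v)$. ∎
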